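# Only Harmonic Potentials Admit Generating Functions for a Dense Set of Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, the step sizes for which the flow of a mechanical system can be written as a single symplectic-Euler step are studied. For quadratic Hamiltonians, the required type II generating function is known to exist outside a discrete resonance set. The converse is proved here for $C^2$ potentials in every dimension. If a generating function exists for a dense set of step sizes on an energy well around a nondegenerate minimum, then the potential is quadratic on that well. Otherwise, the training data of the symplectic predictor are multivalued for a whole interval of step sizes adjacent to a quarter period of the linearization. On the full phase space, a splitting theorem gives the same characterization for degenerate global minima. Examples show that the mechanical form of the Hamiltonian is essential.

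## 1 Introduction

Mechanical systems with a constant, symmetric positive definite mass matrix $M$ are governed by

$$\dot x=J_{2n}\nabla\mathcal H(x),\qquad \mathcal H(q,p)=\tfrac12p^\top M^{-1}p+V(q),\qquad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},$$

where $x=(q,p)\in\mathbb R^{2n}$. We denote the flow by $\Phi^t$ and write $(Q,P)=\Phi^t(q,p)$. A basic example is the pendulum, with $n=1$, $M=1$ and $V(q)=g(1-\cos q)$.

Herkert, Ehring and Haasdonk [1] predict such dynamics over a macro step $\Delta T$ by learning a *type II generating function*. This is a $C^1$ function $S^{\Delta T}$ with

$$\nabla S^{\Delta T}(q,P)=J_{2n}^\top\,\frac{\Phi^{\Delta T}(x)-x}{\Delta T}\tag{1}$$

for all $x$ in the sampling domain, typically a set of bounded energy. Their convergence theory presupposes that this target exists. For general Hamiltonians they give the step-size condition $\Delta T<\log 2/\sup\|\nabla^2\mathcal H\|_2$. For quadratic Hamiltonians they show that only a discrete set of resonant steps must be excluded [1, Theorems 4 and 5].

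The objective of this work is to answer the following question: *which nonlinear systems also have only isolated resonant step sizes?* For such a system, any desired step could be used after an arbitrarily small adjustment.

Generating functions are also learned in [2], where $\Delta T$ is an additional input, and by neural networks in [3]. Their singularities are related to caustics and to boundary value problems in [4], and the degenerate times of the harmonic oscillator are discussed in [4, 5]. To our knowledge, the question above has not been considered.

In spirit, it is close to Green's theorem on wiedersehen surfaces [6] and to Hopf-type rigidity for Newton equations [7]. It also resembles the isochrony problem, which, however, has many anharmonic solutions [8, 9]. Our splitting argument adapts the Busemann function idea of Cheeger and Gromoll [10]. A different mechanical splitting theorem, whose conclusion is a constant potential, appears in [11].

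Our contributions are the following:

1. On a well around a nondegenerate minimum, generating functions exist for a dense set of steps if and only if the potential is quadratic there (Theorem 2). Only $C^2$ regularity is needed, and no arithmetic condition is placed on the frequencies.
2. On $\mathbb R^{2n}$, an interval of steps next to the shortest quarter period fails unless a fastest mode decouples exactly (Theorem 3).
3. We find all admissible steps for the pendulum, and we construct a non-mechanical, nonlinear system with a discrete resonance set.

One might expect first-order perturbation theory to settle the question, since a nonlinearity should shift each resonance by an amount that depends on the trajectory. However, a coupling such as $q_1q_2q_3$ can leave all resonances unchanged to first order. One must then show that no other term can cancel its second-order effect. Moreover, a $C^2$ potential need not have a leading nonlinear term at all.

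Section 2 relates the existence of the target to a Morse index. Section 3 contains the rigidity theorems, Section 4 treats examples, and Section 5 concludes. The perturbative estimates are proved in the appendix.

## 2 Background on Admissible Steps and the Second Variation

Throughout, $V\in C^2(\mathbb R^n)$ is bounded below and has a local minimum $V(0)=0$. In particular, the flow is complete. Linear changes $(q,p)\mapsto(Tq,T^{-\top}p)$ preserve the solvability of (1), so we may assume

$$M=I_n,\qquad \nabla^2V(0)=\Lambda:=\operatorname{diag}(\omega_1^2,\dots,\omega_n^2),\qquad \omega_1\ge\dots\ge\omega_n\ge0 .$$

We set $V_0(q):=\frac12q^\top\Lambda q$. For $\omega_j>0$, the quarter period and its multiplicity are

$$\tau_j:=\frac{\pi}{2\omega_j},\qquad m_j:=\#\{i:\cos(\omega_i\tau_j)=0\}.$$

For $0<E\le\infty$, let $G_E$ be the connected component of $\{V<E\}$ containing $0$. The *well*

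$$K_E:=\{(q,p):q\in G_E,\ \mathcal H(q,p)<E\}$$

is open, connected and invariant. We write $|\cdot|$ for the Euclidean and spectral norms.

**Definition 1 (Admissible step).** A step $t>0$ is *admissible* on $K_E$ if $\Psi^t:(q,p)\mapsto(q,P)$ is injective on $K_E$.

If $t$ is not admissible, two states $(q,p)\neq(q,p')$ have the same input in (1), and their targets differ by at least $|p-p'|/t$. Then no generating function exists, and every surrogate has uniform residual at least $|p-p'|/(2t)$. Conversely, if $\Psi^t$ is a diffeomorphism onto a simply connected set, a generating function is obtained by integrating the closed form $(p-P)\cdot dq+(Q-q)\cdot dP$; see [1, Theorem 3].

Put $\mathbf B(t,x):=\partial Q/\partial p$ and $\mathbf D(t,x):=\partial P/\partial p$. Along the trajectory $q(s)$ of $x$, consider

$$\mathcal L_{t,x}\,\xi:=-\ddot\xi-\nabla^2V(q(s))\,\xi,\qquad \xi(0)=0,\quad\dot\xi(t)=0 .$$

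By the min-max principle, its eigenvalues $\lambda_1(t,x)\le\lambda_2(t,x)\le\cdots$ are continuous in $(t,x)$. We put $\lambda_0:=-\infty$. The map $\xi\mapsto\dot\xi(0)$ identifies $\ker\mathcal L_{t,x}$ with $\ker\mathbf D(t,x)$. At $x=0$ the eigenvalues are

$$\Big(\frac{(2l-1)\pi}{2t}\Big)^2-\omega_i^2,\qquad l\ge1,\quad 1\le i\le n.\tag{2}$$

We use two facts about the critical groups $C_l(f,0)$, with field coefficients, of an isolated critical point $0$ of a $C^2$ functional on a Hilbert space [12, Chapter 8].

- **Shifting theorem.** If the Hessian is Fredholm, with finite Morse index $\mu$ and nullity $\mu_0$, then $C_l(f,0)=0$ unless $\mu\le l\le\mu+\mu_0$. If $\mu_0=0$, then $C_\mu(f,0)\ne0$.
- **Stability.** Let a family of such functionals vary continuously in the $C^1$ norm on a closed ball about $0$. Suppose that on this ball each member satisfies the Palais–Smale condition and has $0$ as its only critical point. Then $\dim C_l(f,0)$ is locally constant in the family.

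### 2.1 The index of an admissible step

Injectivity of $\Psi^t$ does not make $\mathbf D$ invertible, but it does prevent eigenvalues from changing sign.

**Lemma 1 (Constancy of the index).**

(i) *If $t$ is admissible on $K_E$, there is $\nu\ge0$ with $\lambda_\nu(t,x)\le0\le\lambda_{\nu+1}(t,x)$ for all $x\in K_E$.*

(ii) *Let $\tau_j$ be a limit of admissible steps from both sides, and let $\mu$ be the number of negative eigenvalues of $\mathcal L_{\tau_j,0}$. Then*

$$\lambda_{\mu+1}(\tau_j,x)=\dots=\lambda_{\mu+m_j}(\tau_j,x)=0\qquad\text{for all }x\in K_E .$$

*Proof.* (i) On $\{\xi\in H^1([0,t],\mathbb R^n):\xi(0)=0\}$, normed by $\|\dot\xi\|_{L^2}$, define

$$\mathcal A_x(\xi):=\int_0^t\Big(\tfrac12|\dot\xi|^2-V(q+\xi)+V(q)+\nabla V(q)\cdot\xi\Big)\,ds .$$

This functional is $C^2$ and depends continuously on $x$ in the $C^1$ norm on balls. Its gradient is the identity plus a compact map, so the Palais–Smale condition holds on closed balls. Its Hessian at $0$ is the quadratic form of $\mathcal L_{t,x}$.

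If $\xi$ is critical, then $q+\xi$ is a trajectory with the same initial position and final momentum as $q$. Furthermore,

$$\dot\xi(0)=\int_0^t\big(\nabla V(q+\xi)-\nabla V(q)\big)\,ds .$$

For small $\xi$ this trajectory therefore starts in $K_E$, and admissibility gives $\xi=0$. The required smallness is locally uniform in $x$. By stability and connectedness, $\dim C_l(\mathcal A_x,0)$ is independent of $x\in K_E$.

By invariance of domain, $\Psi^t(K_E)$ is open, so Sard's theorem provides a point with $\det\mathbf D\neq0$. Let $\nu$ be the Morse index there. Then $C_\nu(\mathcal A_x,0)\ne0$ for all $x$, and the shifting theorem gives (i).

(ii) By (2), admissible steps slightly below $\tau_j$ have $\nu=\mu$, and those slightly above have $\nu=\mu+m_j$. In the limit, $\lambda_{\mu+1}(\tau_j,x)\ge0\ge\lambda_{\mu+m_j}(\tau_j,x)$. ∎

## 3 On the Rigidity of the Resonance Set

Lemma 1 says that isolated resonances must occur on all trajectories simultaneously. We first exclude this for small anharmonic perturbations. In the next statement, $\tau_j$ and $m_j$ are determined by $\Lambda$, but $\nabla^2V(0)=\Lambda$ is not required.

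**Theorem 1 (Rigidity near a harmonic oscillator).** *For each positive definite $\Lambda$ there is $\delta_*>0$ with the following property. If $|\nabla^2V-\Lambda|\le\delta_*$ on $G_1$ and*

$$\dim\ker\mathbf D(\tau_j,x)\ge m_j,\qquad j=1,\dots,n,\tag{3}$$

*for all $x\in K_1$, then $V$ is a quadratic polynomial on $G_1$.*

The proof is given in the appendix. A continuation in the energy now removes the smallness assumption.

**Theorem 2 (Characterization of harmonic wells).** *Let $\nabla^2V(0)=\Lambda$ be positive definite and let $0<E\le\infty$. The following are equivalent:*

(a) *$V=V_0$ on $G_E$.*

(b) *A type II generating function exists on $K_E$ for all steps outside a discrete set.*

(c) *The steps admissible on $K_E$ are dense in $(0,\infty)$.*

(d) *Each of $\tau_1,\dots,\tau_n$ is a limit of admissible steps from both sides.*

(e) *Condition (3) holds for all $x\in K_E$.*

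*In particular, if $V$ is not quadratic on $G_E$, then some $\tau_j$ is an endpoint of a nonempty open interval containing no admissible step.*

*Proof.* Under (a), $K_E$ is an ellipsoid and $\Psi^t$ is linear with determinant $\prod_i\cos(\omega_it)$. This gives (b), as in [1, Theorem 5]. The implications (b)⇒(c)⇒(d) are immediate, and (d)⇒(e) is Lemma 1(ii).

Assume (e), and set

$$E_0:=\sup\{r\in[0,E]:V=V_0\text{ on }\{V_0<r\}\}.$$

Suppose $E_0<E$. We have $\nabla^2V=\Lambda$ on the compact set $\{V_0\le E_0\}$, also when $E_0=0$. Choose $\gamma>0$ such that $\nabla^2V$ is positive definite and $|\nabla^2V-\Lambda|\le\delta_*$ on $\{V_0\le E_0+\gamma\}$. In this ellipsoid $V$ increases strictly along rays from $0$, so its minimum on the boundary exceeds $E_0$. Hence $G_r\subset\{V_0<E_0+\gamma\}$ for some $r\in(E_0,E)$.

Replacing $V$ by $V(\sqrt r\,\cdot)/r$ dilates the trajectories without changing time or $\mathbf D$. Theorem 1 thus shows that $V$ is quadratic on $G_r$, and so $V=V_0$ there. The boundary of $G_r$ then lies in $\{V_0=r\}$, whence $G_r=\{V_0<r\}$. This contradicts $r>E_0$.

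Therefore $V=V_0$ on $\{V_0<E\}$, and this set is $G_E$. ∎

On the full phase space, the first resonance alone already has a rigid structure, and the minimum may be degenerate.

**Theorem 3 (Splitting).** *Let $V\ge0=V(0)$, and consider admissibility on $\mathbb R^{2n}$.*

(i) *If $\omega_1>0$ and $\tau_1$ is a limit of admissible steps from both sides, then, in suitable orthonormal coordinates,*

$$V(q)=\tfrac12\omega_1^2q_1^2+\widetilde V(q_2,\dots,q_n).$$

(ii) *The admissible steps are dense in $(0,\infty)$ if and only if $V$ is quadratic.*

The proof uses three classical facts.

- **(F1)** A $C^1$ map $f:\mathbb R^n\to\mathbb R^n$ with $|Df(p)^{-1}|\le C(1+|p|)$ is a diffeomorphism (Hadamard–Lévy; see [13]).
- **(F2)** The gradient image of a differentiable convex function on $\mathbb R^n$ contains the relative interior of its convex hull [14, §23].
- **(F3)** A convex function on $\mathbb R^n$ that is affine on one line is affine, with the same slope, on all parallel lines [14, §8].

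*Proof.* **Step 1: the principal function.** Suppose that $\lambda_1(\tau,\cdot)\ge0$ on $\mathbb R^{2n}$ for some $\tau>0$. Let $\xi$ solve the linearized equation along a trajectory, with $\xi(0)=0$, and let $0<t\le\tau$. Extended by zero, $\xi$ is a test function on the segment $[t-\tau,t]$ of that trajectory. The quadratic form takes the value $\xi(t)\cdot\dot\xi(t)$, so $|\xi|$ is nondecreasing on $[0,\tau]$.

For $q$ in a bounded set, the speed is at most $C(1+|p|)$. The trajectory thus stays in a fixed bounded set up to time $\sigma=c/(1+|p|)$. For small $c\le t$ we get

$$|\xi(t)|\ge|\xi(\sigma)|\ge\tfrac\sigma2|\dot\xi(0)|,\qquad\text{that is,}\qquad|\mathbf B(t,x)^{-1}|\le C(1+|p|).$$

By (F1), $p\mapsto Q$ is a diffeomorphism for every $q$ and $t\in(0,\tau]$. The trajectories from $q$ therefore form a field, and by Weierstrass's theorem they minimize $\int(\frac12|\dot q|^2-V)$ with fixed endpoints.

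Let $R(q,Q)$ be the minimal action in time $\tau$. It is symmetric and $C^2$, with

$$\nabla_qR=-p,\qquad\nabla_QR=P,\qquad\tfrac12|\nabla_qR|^2+V(q)=\tfrac12|\nabla_QR|^2+V(Q).\tag{4}$$

Since $\xi(\tau)\cdot\dot\xi(\tau)\ge0$, we have $\nabla_Q^2R=\mathbf D\mathbf B^{-1}\ge0$. So $R$ is convex in each argument. The equilibrium gives $R(0,0)=0$ and $\nabla_QR(0,0)=0$, hence $R(0,\cdot)\ge0$.

We obtain three bounds from comparison paths. First, moving uniformly from $0$ to $Q$ in time $\tau/2$ and then resting gives

$$V(Q)\le2|Q|^2/\tau^2.\tag{5}$$

Second, straight paths give $R\le|Q-q|^2/(2\tau)$, while convexity gives $R(q,Q)+R(q,-Q)\ge2R(q,0)\ge0$. Using convexity once more,

$$|R|\le C(|q|+|Q|)^2,\qquad|\nabla R|\le C(|q|+|Q|).\tag{6}$$

Third, varying a minimizer by $(1-s/\sigma)_+v$, with $v\in\mathbb R^n$, gives

$$0\le\nabla_q^2R\le C(1+|p|)I_n\qquad\text{locally uniformly in }q.\tag{7}$$

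**Step 2: a flat direction.** Under the hypothesis of (i), Lemma 1 gives $\lambda_1(\tau_1,\cdot)=0$. Step 1 applies with $\tau=\tau_1$, and $\det\nabla_Q^2R\equiv0$. By Sard's theorem and (F2), the gradient image of $R(0,\cdot)$ lies in a hyperplane, which contains $0$. So for some unit vector $e$,

$$R(0,Q+se)=R(0,Q)\qquad(Q\in\mathbb R^n,\ s\in\mathbb R).\tag{8}$$

**Step 3: Busemann functions.** For $|s|\ge1$, put $f_s(q):=R(q,se)/|s|$. These functions are convex and vanish at $0$. By (6) and (7), they converge in $C^1_{\rm loc}$, along sequences $s\to\pm\infty$, to convex functions $f_\pm$.

Fix $q$. By (6) and (8), $|R(q,se+v)|\le C|s|$ for $|v|\le\sqrt{|s|}$. Convexity yields $|\nabla_QR(q,se)|\le C\sqrt{|s|}$, so (4) gives

$$|\nabla f_s(q)|^2=2V(se)/s^2+o(1).$$

Thus $|\nabla f_+|$ and $|\nabla f_-|$ are independent of $q$. A nonempty convex subset of a sphere is a point, so $f_\pm$ are linear by (F2).

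The convex function $s\mapsto R(q,se)$ has asymptotic slopes $-f_-(q)\le f_+(q)$. Hence the linear function $f_++f_-$ is nonnegative and must vanish. Writing $f_+(q)=u\cdot q$ and applying (F3), we find

$$R(q,Q+se)=R(q,Q)+s\,u\cdot q .$$

**Step 4: conclusion.** Inserting this into (4) shows $e^\top\nabla^2Ve\equiv|u|^2$. At the origin, $\nabla^2_QR\,e=0$ forces $\Lambda e=\omega_1^2e$, so $|u|=\omega_1$. The nonnegative form of $\mathcal L_{\tau_1,x}$ therefore vanishes at $\sin(\omega_1s)e$, and this function lies in its kernel for every $x$. It follows that $\nabla^2Ve\equiv\omega_1^2e$, which proves (i).

For (ii), only the forward implication needs proof. If $\omega_1=0$, then $\nu=0$ for every admissible $\tau$ by (2). So (5) holds for arbitrarily large $\tau$, and $V=0$. If $\omega_1>0$, apply (i). Steps admissible for $V$ are admissible for $\widetilde V$, and induction on $n$ completes the proof. ∎

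In summary, a discrete resonance set characterizes linear dynamics within these classes of mechanical systems.

## 4 Examples

### 4.1 Pendulum

For $V=g(1-\cos q)$ on the well $K_{2g}$ used in [1], the set of admissible steps is exactly $(0,\tau_1]$, where $\tau_1=\pi/(2\sqrt g)$.

Indeed, let $t\le\tau_1$, and let $\xi\not\equiv0$ be the difference of two trajectories with the same $(q,P)$. Integration by parts gives $\int\dot\xi^2<g\int\xi^2$, contradicting Wirtinger's inequality. For $t<\tau_1$ we also have $\lambda_1>0$, so a generating function exists. For $t>\tau_1$, we have $\lambda_1(t,0)<0$ but $\lambda_1(t,x)>0$ near $(\pi,0)$, and Lemma 1 excludes admissibility.

With $g=9.81$ the threshold is $\tau_1\approx0.50$, compared with the sufficient bound $0.0707$ in [1].

### 4.2 Isochronous potentials

There are smooth anharmonic potentials on $\mathbb R$ whose orbits all have the same period [9]. Every multiple of that period is admissible. Thus "dense" cannot be replaced by "unbounded" in Theorems 2 and 3.

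### 4.3 A non-mechanical Hamiltonian

Let $n=1$, $\mathcal H_0=\frac12(q^2+p^2)$ and $Z=\zeta(\mathcal H_0)q^2p^2$, where $\zeta\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The time-$\epsilon$ map $\psi$ of $Z$ commutes with $J_2$. For small $\epsilon\ne0$, the Hamiltonian

$$\mathcal H:=\mathcal H_0\circ\psi=\mathcal H_0+2\epsilon\,qp(q^2-p^2)+O(|x|^6)$$

is not quadratic near $0$ and satisfies $\frac12I_2<\nabla^2\mathcal H<\frac32I_2$.

Its flow is $\Phi^t=\psi^{-1}\circ e^{tJ_2}\circ\psi$, so $\Phi^{\pi/2}=J_2$. Tangent vectors rotate monotonically with angular speed in $(\frac12,\frac32)$, and hence by exactly $\pi/2$ in time $\pi/2$. Consequently $\mathbf D(t,x)=0$ only for $t\in\pi/2+\pi\mathbb Z$. For all other $t$, $P$ is strictly monotone in $p$ and a generating function exists. Theorem 2 therefore fails for general strongly convex Hamiltonians.

## 5 Conclusion and Outlook

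We have shown that the existence theorem of [1] for quadratic Hamiltonians does not extend to any anharmonic well with a nondegenerate minimum. However weak the nonlinearity, there is an interval of step sizes on which no kernel and no number of centers can make the uniform residual in (1) tend to zero.

The proof of Theorem 1 uses compactness and gives no lower bound for the length of this interval. Such a bound would be useful for predictors with variable steps. Position-dependent mass matrices and bounded wells with degenerate minima also remain open.

## Appendix

Fix a positive definite $\Lambda$, and write $G=G_1$ and $K=K_1$. Let $V$ satisfy (3) on $K$, and set

$$w:=V-V_0,\qquad\delta:=\sup_G|\nabla^2w|,\qquad\varepsilon:=\|\nabla^2w\|_{L^2(K)} .$$

Functions of $q$ are regarded as functions on $K$, which carries the flow-invariant Lebesgue measure. We assume that $\delta$ is small. Unless stated otherwise, constants depend only on $\Lambda$.

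The set $G$ is convex. Indeed, $V$ is convex on every segment contained in $G$, and so is bounded there by its endpoint values. The pairs of points joined by such a segment thus form an open and closed subset of the connected set $G\times G$. It follows that

$$|w|\le\tfrac\delta2|q|^2,\qquad|\nabla w|\le\delta|q|\qquad\text{on }G.\tag{9}$$

In particular, $G$ lies between two ellipsoids that tend to $\{V_0<1\}$ as $\delta\to0$.

Fix $j$, and write $\omega=\omega_j$ and $\tau=\tau_j$. For $a\in C(K)$ define

$$\mathcal Fa:=\int_0^\tau\sin^2(\omega s)\,a\circ\Phi^s\,ds,\qquad\widetilde{\mathcal F}a:=\int_0^\tau\cos^2(\omega s)\,a\circ\Phi^s\,ds .$$

If $a$ depends only on $q$, the time reversal $\rho(q,p)=(q,-p)$ gives

$$\widetilde{\mathcal F}a=(\mathcal Fa)\circ\rho\circ\Phi^\tau.\tag{10}$$

We begin by recovering $a$ from these two averages.

**Lemma 2 (Inversion formula).** *Let $F=\mathcal Fa$ and $\widetilde F=\widetilde{\mathcal F}a$, and let $X$ denote differentiation along the flow. Then*

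$$a=-X\widetilde F+\frac{F+\widetilde F\circ\Phi^\tau}{\tau}-\frac{2\omega^2}{\tau}\int_0^\tau(\tau-t)\,(F-\widetilde F)\circ\Phi^t\,dt.\tag{11}$$

*Proof.* View all functions as functions of time along one orbit, and put

$$U(t):=\omega\int_0^\tau\sin(2\omega s)\,a(t+s)\,ds .$$

Since $\omega\tau=\pi/2$, differentiation gives $\widetilde F'=U-a$ and $U'=2\omega^2(F-\widetilde F)$. As $\int_0^\tau a=F(0)+\widetilde F(0)$, the first identity yields $\int_0^\tau U=F(0)+\widetilde F(\tau)$. Now combine

$$\int_0^\tau U=\tau U(0)+\int_0^\tau(\tau-t)U'(t)\,dt$$

with $a(0)=U(0)-\widetilde F'(0)$. ∎

Let $\mathcal L_0=-d^2/ds^2-\Lambda$ with $\xi(0)=\dot\xi(\tau)=0$. Let $\Pi$ be the $L^2$-orthogonal projection onto its $m_j$-dimensional kernel, and let $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$ be its pseudo-inverse. By variation of constants, $\Gamma$ is a symmetric integral operator with a Lipschitz kernel. Along the trajectory of $x$, write $W(s):=\nabla^2w(q(s))$.

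**Lemma 3 (Diagonal entries are of second order).** *Let $e$ be a unit vector with $\Lambda e=\omega^2e$. Put $a:=e^\top\nabla^2w\,e$ and $\eta(s):=\sin(\omega s)e$. Then*

$$\|a\|_{L^2(K)}\le C\delta\varepsilon,\qquad\|a\|_{L^1(K)}\le C\varepsilon^2,\qquad\big\|\mathcal Fa+\langle W\eta,\Gamma W\eta\rangle\big\|_{L^1(K)}\le C\delta\varepsilon^2 .$$

*Proof.* Set $b(x):=\int_0^{2\tau}|W|\,ds\le2\tau\delta$. Invariance of the measure gives $\|b\|_{L^2(K)}\le2\tau\varepsilon$. On continuous functions, $\Gamma W$ has norm at most $cb\le\frac12$.

If $\mathcal L_0\xi=W\xi$, then $\xi=(I-\Gamma W)^{-1}\Pi\xi$ and $\Pi W\xi=0$. So $\Pi$ maps $\ker\mathcal L_{\tau,x}$ injectively into $\ker\mathcal L_0$, and by (3) it is onto. Choosing $\xi$ with $\Pi\xi=\eta$, we obtain

$$\mathcal Fa=\langle\eta,W\eta\rangle=-\sum_{l\ge1}\langle\eta,W(\Gamma W)^l\eta\rangle.\tag{12}$$

The terms with $l\ge2$ sum to $O(b^3)$, which proves the third estimate.

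By (10), $\widetilde{\mathcal F}a$ has the expansion (12) with $\eta$ and $\Gamma$ reflected by $s\mapsto\tau-s$. Hence $|F|+|\widetilde F|\le Cb(x)^2$ at $\Phi^t(x)$ for $0\le t\le\tau$.

The $l$-th term of $\widetilde F(\Phi^t(x))$ is an integral over $[t,t+\tau]^{l+1}$. Its integrand consists of the factors $W(s_0),\dots,W(s_l)$ and of Lipschitz functions of the $s_i-t$. Treating the change of the integrand and the change of the domain separately, we see that this term differs from its value at $t=0$ by at most

$$C(l+1)(cb)^l\Big(tb+\int_0^t|W|+\int_\tau^{\tau+t}|W|\Big).$$

Sum over $l\geq1$, divide by $t$ and let $t\downarrow0$. This bounds $X\widetilde F$, and (11) yields

$$|a|\le Cb\,\big(b+|W(0)|+|W(\tau)|\big).$$

Each term in parentheses has $L^2(K)$ norm at most $C\varepsilon$. The first two estimates follow. ∎

Next, the diagonal of a Hessian controls the whole Hessian up to a polynomial. This is a case of the Aronszajn–Smith coercive inequality [15]. We include a proof because we need uniformity in the domain.

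**Lemma 4 (Coercive inequality).** *Fix concentric open balls $B\subset B'$ and $\theta\in C_c^\infty(B)$ with $\int\theta=1$. For $u\in C^2(\mathbb R^n)$, let $\chi$ be the polynomial of degree at most $n$ with $\int(u-\chi)\partial^\beta\theta=0$ for all $|\beta|\le n$. Then, for every open convex $O$ with $B\subset O\subset B'$,*

$$\|\nabla^2(u-\chi)\|_{L^2(O)}\le C(\theta,B')\sum_i\|\partial_i^2u\|_{L^2(O)} .$$

*Proof.* The conditions on $\chi$ form an invertible triangular system. Bogovskiĭ's operator $T$, which depends only on $\theta$, maps $C_c^\infty(O)$ into $C_c^\infty(O)^n$ and satisfies

$$\operatorname{div}T\varphi=\varphi-\theta\int\varphi,\qquad\|T\varphi\|_{H^{l+1}}\le C(l,\theta,B')\|\varphi\|_{H^l};$$

see [16, (3.13) and Corollaries 3.3, 3.4]. Iterating $n-1$ times, we write any $\varphi\in C_c^\infty(O)$ as

$$\varphi=\sum_{|\beta|=n-1}\partial^\beta\varphi_\beta+\sum_{|\beta|\le n-2}c_\beta\,\partial^\beta\theta,$$

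with $\varphi_\beta\in C_c^\infty(O)$ and $\|\varphi_\beta\|_{H^{n-1}}\le C\|\varphi\|_{L^2}$.

Test $\partial_k\partial_l(u-\chi)$ against $\varphi$. The second sum contributes nothing, by the choice of $\chi$. The first contributes terms $\int u\,\partial^\gamma\varphi_\beta$ with $|\gamma|=n+1$. Some $\gamma_i$ is at least $2$, so each such term is bounded by $C\|\partial_i^2u\|_{L^2(O)}\|\varphi\|_{L^2}$. ∎

The last lemma shows that the second-order effect of a polynomial coupling cannot be cancelled. We write $\Gamma^{(j)}$ for the operator $\Gamma$ belonging to $\tau_j$.

**Lemma 5 (Polynomial obstruction).** *Let $\chi$ be a polynomial with $\partial_i\partial_l\chi=0$ whenever $\omega_i=\omega_l$. Suppose that for each $j$ there is a polynomial $a_j$ such that every solution of $\ddot q=-\Lambda q$ satisfies*

$$\int_0^{\tau_j}\sin^2(\omega_js)\,a_j(q(s))\,ds+\sum_i\langle y_i,\Gamma_i^{(j)}y_i\rangle=0,\tag{13}$$

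*where $y_i(s):=\sin(\omega_js)\,\partial_i\partial_j\chi(q(s))$. Then $\deg\chi\le2$.*

*Proof.* Suppose $d=\deg\chi\ge3$. Taking the terms of degree $2d-4$ in (13), we may assume that $\chi$ is homogeneous. Let $j$ be the smallest index with $\partial_j\chi\ne0$, and write $\tau=\tau_j$.

The polynomials $\partial_i\partial_j\chi$ are not all zero, and they vanish unless $\omega_i<\omega_j$. They are affine in each variable and involve only those $q_l$ with $\omega_l<\omega_j$. Choose a monomial $\prod_{l\in L}q_l$ occurring in one of them, and let $c_i$ be its coefficient in $\partial_i\partial_j\chi$. Here $|L|=d-2\ge1$.

In (13), replace each $q_l(s)$ by $\mu_lq_l(s)$ and compare the coefficients of $\prod_{l\in L}\mu_l^2$. For a constant $\kappa$ and all solutions $q$, this gives

$$\sum_ic_i^2\langle y,\Gamma_iy\rangle=\kappa\langle y,y\rangle,\qquad y(s)=\sin(\omega_js)\prod_{l\in L}q_l(s).\tag{14}$$

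Take $q_l(s)=\cos(\omega_l(\tau-s))$. Then $y>0$ on $(0,\tau]$ and $y(0)=y'(\tau)=0$. With $T_l(s):=\omega_l\tan(\omega_l(\tau-s))$ and indices ranging over $L\cup\{j\}$,

$$-\frac{y''}{y}=\sum_l\omega_l^2-\sum_{l\ne l'}T_lT_{l'} .$$

Each $T_l$ is positive and strictly decreasing on $(0,\tau)$. So $r_i:=-y''/y-\omega_i^2$ is strictly increasing.

For $\omega_i<\omega_j$, the operator $\Gamma_i$ has the positive kernel

$$\frac{\sin(\omega_i\min(s,s'))\,\cos(\omega_i(\tau-\max(s,s')))}{\omega_i\cos(\omega_i\tau)} .$$

Thus $z:=\Gamma_iy$ and the bounded function $h_i:=z/y$ are positive on $(0,\tau]$. We claim that $h_i$ is nonincreasing. The function $N:=yz'-zy'=y^2h_i'$ vanishes at $0$ and $\tau$, and

$$N'=yz\,(r_i-1/h_i).$$

On a maximal interval where $N>0$, the factor $r_i-1/h_i$ would be strictly increasing. Then $N'$ could not pass from positive to negative values, although $N$ vanishes at both ends. This proves the claim. Moreover, $h_i$ is not constant, since otherwise $r_i=1/h_i$ would be constant.

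Hence $h:=\sum_ic_i^2h_i$ is nonincreasing and not constant. Fix $l\in L$. Adding $\epsilon\omega_l\sin(\omega_l(\tau-s))$ to $q_l$ replaces $y$ by $(1+\epsilon T_l)y$. The terms of order $0$ and $1$ in $\epsilon$ in (14) read

$$\int_0^\tau(h-\kappa)\,y^2=0,\qquad\int_0^\tau(h-\kappa)\,T_l\,y^2=0 .$$

They imply

$$\int_0^\tau\!\!\int_0^\tau\big(h(s)-h(s')\big)\big(T_l(s)-T_l(s')\big)\,y(s)^2y(s')^2\,ds\,ds'=0 .$$

The integrand is nonnegative, and it is positive on an open set. This is a contradiction. ∎

We now combine the four lemmas.

*Proof of Theorem 1.* Suppose that there are non-quadratic potentials $V_k$, $k\ge1$, satisfying (3) with $\delta_k\to0$. Denote their wells by $G^k,K^k$ and their flows by $\Phi_k$. The index $0$ refers to $V_0$.

**Normalization.** Rotate coordinates so that the mean of $\nabla^2V_k$ over $K^k$ is diagonal with nonincreasing entries. By Weyl's inequality, this diagonal matrix is within $\delta_k$ of $\Lambda$, so $\delta_k$ at most triples. Condition (3) is unchanged. The off-diagonal entries of $\nabla^2w_k$ now have mean zero, and $\varepsilon_k>0$.

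By (9), $K^k$ lies between ellipsoids converging to $K^0$. By (9) and Grönwall's inequality, $\sup_{K^k}|\Phi_k^s-\Phi_0^s|\to0$ uniformly for bounded $s$.

**First-order limit.** The convex sets $O_p:=\{q\in G^k:V_k(q)<1-|p|^2/2\}$ shrink as $|p|$ grows. For $|p|<1$ they lie between two fixed balls. For every function $f(q)\ge0$,

$$\int_{|p|<1}\int_{O_p}f\,dq\,dp\ \le\ \int_{K^k}f\ \le\ 2^{n/2}\int_{|p|<1}\int_{O_p}f\,dq\,dp .$$

Apply Lemma 4 to $w_k/\varepsilon_k$ on each $O_p$ with $|p|<1$. The resulting polynomial $\chi_k$ does not depend on $p$. Squaring, integrating over $p$ and using Lemma 3 gives

$$\|\nabla^2w_k/\varepsilon_k-\nabla^2\chi_k\|_{L^2(K^k)}\le C\delta_k .$$

The $\nabla^2\chi_k$ are thus bounded in a finite-dimensional space. Along a subsequence, there is a polynomial $\chi$ with

$$\|\nabla^2w_k/\varepsilon_k-\nabla^2\chi\|_{L^2(K^k)}\to0,\qquad\|\nabla^2\chi\|_{L^2(K^0)}=1.\tag{15}$$

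By Lemma 3, $e^\top\nabla^2\chi\,e=0$ for every eigenvector $e$ of $\Lambda$. Polarization gives $\partial_i\partial_l\chi=0$ whenever $\omega_i=\omega_l$. In particular, the diagonal of $\nabla^2\chi$ vanishes, while its off-diagonal entries have mean zero on $K^0$. So $\nabla^2\chi$ is not constant, and $\deg\chi\ge3$.

**Second-order limit.** Fix $j$. By Lemma 3, the functions $a^k:=\partial_j^2w_k/\varepsilon_k^2$ are bounded in $L^1(K^k)$. Along a further subsequence they converge, against test functions in $C_c(K^0)$, to a finite measure $a$ with $\nabla_pa=0$ and $a\circ\rho=a$.

Let $Y(x)$ denote the sum over $i$ in (13), evaluated on the linear trajectory of $x$. It is a polynomial in $x$. The third estimate of Lemma 3, together with (15), the invariance of the measure and the convergence of the flows, yields

$$\|\mathcal F_ka^k+Y\|_{L^1(K^k)}\to0 .$$

For $\varphi\in C_c^\infty(K^0)$ and large $k$,

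$$\int_{K^k}\varphi\,\mathcal F_ka^k=\int_{K^k}a^k\int_0^{\tau_j}\sin^2(\omega_js)\,\varphi\circ\Phi_k^{-s}\,ds .$$

The inner integral converges uniformly to a function in $C_c(K^0)$. Hence $\mathcal F_0a=-Y$ in the sense of distributions on $K^0$.

For the linear flow $\Phi_0$, the identities (10) and (11) extend to distributions by continuity. By (10), $\widetilde{\mathcal F}_0a$ is a polynomial, and by (11), so is $a$. As $a$ is independent of $p$, identity (13) holds with $a_j=a$ on $K^0$. Being polynomial in $x$, it holds on all of $\mathbb R^{2n}$.

Since $j$ was arbitrary, Lemma 5 gives $\deg\chi\le2$, a contradiction. ∎
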